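# Covariance selection by thresholding sample correlations: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent, identically distributed observations whose squared standardized coordinates satisfy Bernstein's moment condition, Jiang (2013) showed that thresholding the sample correlation matrix recovers the support of the covariance matrix once all nonzero correlations exceed a large multiple of $(\log p/n)^{1/2}$ in absolute value. We give a short, self-contained proof with explicit constants. A sample correlation lies between two regression slopes, so its tail is controlled by the sign of a U-statistic, and one Chernoff bound finishes the argument. We also give a short proof that the rate is optimal, in Jiang's normal example with $\log p/n\to0$.

*Keywords:* Bernstein type inequality, Covariance selection, Regression slope, Thresholding, U-statistic

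## 1. Introduction

A basic problem for a large sparse covariance matrix is to find which of its entries are nonzero. Let $X_a=(X_{1a},\ldots,X_{pa})^T$, $1\le a\le n$, be independent copies of a random vector with unknown mean $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})$, where $n\ge 2$ and all $\sigma_{ii}>0$. With $\bar X$ the sample mean, put

$$S=(s_{ij})=\frac1n\sum_{a=1}^n(X_a-\bar X)(X_a-\bar X)^T. \tag{1}$$

Bickel and Levina (2008) and Rothman et al. (2009) applied a common threshold to the entries of $S$, and Cai and Liu (2011) let the threshold vary with the entry. El Karoui (2008) considered thresholding the sample correlations, which do not depend on the units of measurement. Jiang (2013) proved that this procedure recovers the support when the nonzero correlations are separated from zero at the rate $(\log p/n)^{1/2}$, and that no smaller rate suffices.

The work in Jiang's theorem is a tail bound for the sample correlation $r_{ij}=s_{ij}/(s_{ii}s_{jj})^{1/2}$. He applies Bernstein's inequality to sample means and to sums of squares, recovers $s_{ij}$ by polarization, and treats the random denominator separately. Other proofs of comparable bounds also estimate the parts of $r_{ij}$ first. Bien (2016, Lemma 4) starts from a tail bound for sub-Gaussian sample covariances. Santos et al. (2021) combine Hoeffding bounds for five averages of bounded data. For normal data, Zhao (2026, Lemma 3.8) starts from a matrix deviation inequality.

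The shortest version of this route that we know standardizes the variables and uses $|r_{ij}-s_{ij}|\le|s_{ii}-1|\vee|s_{jj}-1|$. It still needs Bernstein's inequality for two means, two squares and a product, with the hypotheses checked for each kind of summand, and the five errors must then be recombined.

The proof given here estimates none of these parts. It rests on the implication

$$r_{ij}\ge u\quad\Longrightarrow\quad s_{ij}-us_{ii}\ge0\ \text{ or }\ s_{ij}-us_{jj}\ge0. \tag{2}$$

The two events on the right have the same form and contain no denominator. When they are written in terms of the differences $X_a-X_b$, they contain no sample mean either. Each says that a U-statistic with negative mean is nonnegative, which one exponential moment rules out with high probability. There are no remainder terms, and no concentration inequality is quoted.

The ingredients are classical. That $r_{ij}$ is the signed geometric mean of the two regression slopes is recalled by Rodgers and Nicewander (1988). Replacing a ratio by the sign of a linear combination is the device of Fieller (1954). The averaging over pairings is due to Hoeffding (1963, Section 5), and the series bound for the exponential moment is the usual step in proofs of Bernstein's inequality (Bennett, 1962). Our contribution is their combination, which we have not seen used for this problem.

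Section 2 states the main theorem and its converse. Section 3 comments on dependent observations, which our proof does not cover. The proofs are in Appendix A.

## 2. Covariance selection with one threshold for all sample correlations

Let $\Gamma=(\rho_{ij})$ be the population correlation matrix. Set $r_{ij}=0$ if $s_{ii}s_{jj}=0$, so that $|r_{ij}|\le1$ and $s_{ij}=r_{ij}(s_{ii}s_{jj})^{1/2}$ always hold. The support and its estimator at threshold $t$ are

$$G=\{(i,j):i<j,\ \rho_{ij}\ne0\},\qquad \hat G(t)=\{(i,j):i<j,\ |r_{ij}|\ge t\}. \tag{3}$$

We use the two conditions of Jiang (2013).

**Condition 1.** For some positive constants $B$ and $\sigma$, all $1\le i\le p$ and all integers $q\ge2$,

$$E\big|(X_{i1}-\mu_i)^2/\sigma_{ii}-1\big|^q\le\tfrac12\sigma^2B^{q-2}q!.$$

**Condition 2.** $n,p\to\infty$ and $\log p/n\to0$.

Throughout, $L=1+\max(B,\sigma)$ and $c=1/(384L^2)$. The following is Jiang's Theorem 1, with its constants made explicit.

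**Theorem 1.** *Let $X_1,\ldots,X_n$ be independent and identically distributed, and assume Condition 1. If $|\rho_{ij}|\ge k=k(n,p)$ for all $(i,j)\in G$, then for every $0<t<k$,*

$$\mathrm{pr}\{\hat G(t)=G\}\ge1-2p(p-1)\exp[-cn\{t^2\wedge(k-t)^2\}].$$

*If also Condition 2 holds and $k\ge(C_1\log p/n)^{1/2}$ for a constant $C_1>8/c$, then $\mathrm{pr}\{\hat G(k/2)=G\}\to1$.*

The next theorem shows that the rate cannot be lowered. Jiang's proof of it uses the density of the sample correlation, a gamma function inequality and a variance estimate, and covers $C_2<2/9$. We use symmetry and a change of measure, a standard method for lower bounds; see Arias-Castro et al. (2012) for its use in detecting correlations. Here $e_i$ is the $i$th coordinate vector.

**Theorem 2.** *Let $X_1,\ldots,X_n$ be independent, identically distributed normal vectors with mean $0$ and correlation matrix $I+\rho(e_1e_2^T+e_2e_1^T)$, where $\rho=(C_2\log p/n)^{1/2}$ for a constant $0<C_2<4$. Under Condition 2,*

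$$\mathrm{pr}\{\hat G(t)=G\text{ for some }t>0\}\to0.$$

**Remark 1.** In this example the constant 4 is exact: if $C_2>4$, a deterministic threshold recovers $G$ with probability tending to one. This agrees with the limit $n\max_{i<j}r_{ij}^2/\log p\to4$ for independent normal coordinates (Cai and Jiang, 2011), which we do not use.

## 3. A remark on the weakly dependent case

Implication (2) holds for any data, but Lemma 1 below needs independence, and we prove no selection result for dependent observations.

Jiang (2013, Theorem 3) states such an extension. Its stationarity and mixing assumptions concern only the sequences $(Z_{ia}+Z_{ja})^2$, $a\ge1$, where $Z_{ia}=(X_{ia}-\mu_i)/\sigma_{ii}^{1/2}$. Read literally, these assumptions are not enough, because they do not control the sample mean.

To see this, let $W_1,W_2,\ldots$ be independent $N(0,I)$ vectors, let $\xi$ be an independent uniform random sign, and put

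$$X_a=\xi\,\mathrm{sign}(W_{1a}+W_{2a})\,W_a.$$

Each $X_a$ is $N(0,I)$, so $G$ is empty. Each sequence $(X_{ia}+X_{ja})^2=(W_{ia}+W_{ja})^2$ is independent and identically distributed. Given $\xi$, however, the $X_a$ are independent and identically distributed with second moment matrix $I$, and their first two coordinates have mean $\xi\pi^{-1/2}$. Hence $r_{12}\to-1/(\pi-1)$ almost surely, and every threshold tending to zero fails. An extension therefore needs a further assumption, such as mixing of the observations themselves.

## Appendix A. Technical details

Shifting a coordinate or multiplying it by a positive constant changes neither $r_{ij}$, $\rho_{ij}$ nor Condition 1. We therefore assume $\mu_i=0$ and $\sigma_{ii}=1$ for all $i$. Write $m=\lfloor n/2\rfloor\ge n/3$ and $\|Y\|_q=(E|Y|^q)^{1/q}$.

**Lemma 1** (Hoeffding, 1963). *For independent, identically distributed $X_1,\ldots,X_n$ and any real measurable function $g$,*

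$$\mathrm{pr}\Big\{\sum_{a\ne b}g(X_a,X_b)\ge0\Big\}\le\big\{Ee^{g(X_1,X_2)}\big\}^m.$$

*Proof.* For a permutation $\tau$ of $\{1,\ldots,n\}$, let $V_\tau=\sum_{l=1}^m g(X_{\tau(2l-1)},X_{\tau(2l)})$. The average of $V_\tau$ over all $\tau$ is a positive multiple of $\sum_{a\ne b}g(X_a,X_b)$. By convexity, the average of $e^{V_\tau}$ is thus at least 1 on the event in question. Take expectations, noting that each $e^{V_\tau}$ is a product of $m$ independent copies of $e^{g(X_1,X_2)}$. ∎

**Proposition 1.** *For independent, identically distributed observations satisfying Condition 1, any $i\ne j$, any $v>0$ and either choice of sign,*

$$\mathrm{pr}\{\pm(r_{ij}-\rho_{ij})\ge v\}\le2\exp(-cnv^2).$$

*Proof.* Negating coordinate $j$ exchanges the two signs, so it is enough to bound $\mathrm{pr}(r_{ij}\ge u)$ for $u=\rho_{ij}+v$. This event is empty if $u>1$, so assume $|u|\le1$, whence $v\le2$.

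The number $(s_{ii}s_{jj})^{1/2}$ lies between $s_{ii}$ and $s_{jj}$. Therefore $r_{ij}\ge u$ gives

$$s_{ij}\ge u(s_{ii}s_{jj})^{1/2}\ge\min(us_{ii},us_{jj}),$$

which is (2). As $i$ and $j$ play the same role, it remains to show that $\mathrm{pr}(s_{ij}-us_{ii}\ge0)\le\exp(-cnv^2)$.

Since $S=(2n^2)^{-1}\sum_{a\ne b}(X_a-X_b)(X_a-X_b)^T$, we have

$$s_{ij}-us_{ii}=\frac1{n^2}\sum_{a\ne b}h(X_a,X_b),\qquad h(x,y)=\tfrac12(x_i-y_i)\{(x_j-y_j)-u(x_i-y_i)\}. \tag{A.1}$$

The variable $H=h(X_1,X_2)$ has mean $\rho_{ij}-u=-v$. For $q\ge2$ and every coordinate $l$, Condition 1 and the triangle inequality give

$$\|X_{l1}\|_{2q}^2\le1+\|X_{l1}^2-1\|_q\le L(q!)^{1/q}=:M^2.$$

The Cauchy–Schwarz and triangle inequalities then give $\|H\|_q\le\frac12(2M)(4M)$, that is, $E|H|^q\le(4L)^qq!$. Take $\lambda=v/(64L^2)$, so that $4L\lambda\le1/2$. Expanding the exponential,

$$Ee^{\lambda H}\le1-\lambda v+\sum_{q\ge2}(4L\lambda)^q\le1-\lambda v+32L^2\lambda^2=1-\frac{v^2}{128L^2}. \tag{A.2}$$

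By (A.1), (A.2) and Lemma 1 with $g=\lambda h$,

$$\mathrm{pr}(s_{ij}-us_{ii}\ge0)\le\exp\{-mv^2/(128L^2)\}\le\exp(-cnv^2).\qquad∎$$

**Proof of Theorem 1.** Let $v=t\wedge(k-t)$. If $|r_{ij}-\rho_{ij}|<v$ for all $i<j$, then $|r_{ij}|<t$ off $G$ and $|r_{ij}|>t$ on $G$, so $\hat G(t)=G$. Summing the bound of Proposition 1 over the two signs and the $p(p-1)/2$ pairs proves the first claim. For $t=k/2$, the probability of error is at most $2p^{2-cC_1/4}$, which tends to zero. ∎

**Proof of Theorem 2.** Let $A$ be the event that $|r_{12}|>|r_{ij}|$ for every other pair $i<j$. If some threshold recovers $G=\{(1,2)\}$, then $A$ occurs. Let $\mathrm{pr}_0$ and $E_0$ refer to a sample from $N(0,I)$. At most one pair can be the strict maximizer, and all pairs are equally likely to be so under $\mathrm{pr}_0$. Hence $\mathrm{pr}_0(A)\le2/\{p(p-1)\}$.

Fix $0<\delta<1$ with $(1+\delta)C_2<4$, and let $\Lambda=d\,\mathrm{pr}/d\,\mathrm{pr}_0$, which exists as soon as $\rho<1$. Replace the first two coordinates by $(X_{1a}\pm X_{2a})/\sqrt2$. All coordinates are then independent under both laws. The two new ones have variances $1\pm\rho$ under $\mathrm{pr}$, and all other variances are 1. If $f_w$ is the $N(0,w)$ density, a Gaussian integral gives

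$$\int f_{1+x}^{1+\delta}f_1^{-\delta}=(1+x)^{-\delta/2}(1-\delta x)^{-1/2}\qquad(|x|<1).$$

Multiplying over $x=\pm\rho$ and the $n$ observations, and using $\rho\to0$ and $n\rho^2=C_2\log p$, we get

$$E_0\Lambda^{1+\delta}=(1-\rho^2)^{-n\delta/2}(1-\delta^2\rho^2)^{-n/2}=p^{\delta(1+\delta)C_2/2+o(1)}.$$

Hölder's inequality now yields

$$\mathrm{pr}(A)^{1+\delta}\le E_0(\Lambda^{1+\delta})\,\mathrm{pr}_0(A)^\delta\le p^{\delta\{(1+\delta)C_2-4\}/2+o(1)}\to0.\qquad∎$$

**Proof of Remark 1.** Fix $4<C'<C_2$ and let $t=(C'\log p/n)^{1/2}$. Normal data satisfy Condition 1 with $B=2$ and $\sigma^2=8$. Since $n(\rho-t)^2\to\infty$, Proposition 1 gives $\mathrm{pr}(r_{12}<t)\to0$.

Every other pair consists of two independent normal coordinates, so $r_{ij}^2$ has the $\mathrm{Beta}(1/2,(n-2)/2)$ law (Anderson, 2003, Section 4.2). This law is stochastically smaller than $\mathrm{Beta}(1,(n-2)/2)$, because the ratio of their densities is decreasing. Thus $\mathrm{pr}(|r_{ij}|\ge t)\le(1-t^2)^{(n-2)/2}\le p^{-C'/2+o(1)}$, and the sum over these pairs tends to zero. ∎
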